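# A tight iteration lower bound in logarithmic dimension for the piecewise quadratic approximation of $L_0$ norm minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Li, Bai, Yu and Yuan approximated the $L_0$ norm by $2\|x/t\|_1-\|x/t\|^2$. They proved that, with their rule for the parameter $t>1$, a proximal gradient algorithm brings the squared stationarity residual below $\epsilon$ in $\mathcal O(1/\epsilon)$ iterations. We show that this order is attained by linear systems with only $\mathcal O(\log(1/\epsilon))$ unknowns. The lower bound holds for every sequence of step sizes, starting from the least-norm solution or from any $L_1$ minimizer. For the original step size and rule for $t$, we also prove that the algorithm terminates finitely. For sufficiently large $n$ and sufficiently small $\epsilon$, its worst-case iteration count with $n$ unknowns lies between constant multiples of $\min\{1/\epsilon,2^{n/40}\log(1/\epsilon)\}$ and $\min\{1/\epsilon,3^n\log(1/\epsilon)\}$.

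**Keywords** sparse optimization, proximal gradient algorithm, iteration complexity, lower bound

**MSC(2010)** 90C20, 90C26, 90C60

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$, $m<n$, have full row rank. Finding the sparsest solution of $Ax=b$ is NP-hard [14], so the $L_0$ norm is usually replaced by a more tractable function. Li, Bai, Yu and Yuan [12] proposed the piecewise quadratic approximation

$$(\mathrm{PQA})\qquad \min_x\ P(x/t)\quad\text{subject to}\quad Ax=b,\qquad\text{where } P(u)=2\|u\|_1-\|u\|^2 .$$

Up to scaling, $P$ was later studied as the springback penalty [2]. The objective can be unbounded below, but a rule for $t$ given in [12] keeps the proximal gradient iterates bounded. Theorem 3.6 of [12] then yields an $\epsilon$-stationary point in $\mathcal O(1/\epsilon)$ iterations. Here $\epsilon$ bounds the *squared* residual, so this is the rate often written as $\epsilon^{-2}$.

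For general non-convex functions this rate is well understood. It is sharp for gradient descent [5, 16] and for the difference-of-convex algorithm (DCA) [1, 9]. No black-box method improves it in high dimension [4], and a recent preprint [19] obtains the same conclusion, up to logarithmic factors, in each fixed dimension at least six. These results choose the objective freely from a large function class, so they do not determine the complexity of (PQA), where only $A$ and $b$ can be chosen.

There are reasons to expect a better bound for (PQA). On a fixed instance, bounds obtained by telescoping improve to $o(1/\epsilon)$ [8]. For quadratic objectives with polyhedral structure, error bounds give linear convergence with instance-dependent constants [13, 17]. On the negative side, gradient descent can spend exponential time near saddle points [6], but the gradient is already small there. Computing a KKT point of a quadratic program is CLS-complete [7], which gives conditional evidence against a polylogarithmic bound without identifying the exponent of $1/\epsilon$.

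In this paper, we construct instances of (PQA) with $\mathcal O(\log(1/\epsilon))$ unknowns that require $\Omega(1/\epsilon)$ iterations from the least-norm solution or any $L_1$ minimizer, whatever step sizes are used. We know of no earlier example of logarithmic size attaining this order, even for projected gradient descent on a general quadratic program. For the algorithm and the rule for $t$ of [12], we show that the worst-case iteration count $\mathcal N(n,\epsilon)$ satisfies

$$c\min\Big\{\frac1\epsilon,\ 2^{n/40}\log\frac1\epsilon\Big\}\leqslant \mathcal N(n,\epsilon)\leqslant C\min\Big\{\frac1\epsilon,\ 3^{n}\log\frac1\epsilon\Big\}\tag{1.1}$$

for $n\geqslant n_0$ and $0<\epsilon\leqslant\epsilon_0$, where $c,C,n_0,\epsilon_0$ are positive absolute constants. Thus logarithmic dimension is both necessary and sufficient for that algorithm to exhibit the order $1/\epsilon$. We do not optimize the constants, and our $n_0$ is very large.

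Section 2 recalls the algorithm and proves the upper bounds. Section 3 constructs a concave quadratic program with an exponentially long descent path. Section 4 converts it into an instance of (PQA) and proves the lower bounds. Section 5 concludes.

## 2 The algorithm and its upper bounds

### 2.1 The iterative algorithm

Let $X=\{x:Ax=b\}$ and $A^\dagger=A^{\mathrm T}(AA^{\mathrm T})^{-1}$. Write the objective as $F=f+g$, where $f(x)=-\|x/t\|^2$, and $g(x)=2\|x/t\|_1$ on $X$ and $+\infty$ elsewhere. The Lipschitz constant of $\nabla f$ is $L_f=2/t^2$.

**Algorithm 1.** Take $x^0\in X$. For $k\geqslant1$, choose $\gamma_k\in(0,\infty]$ and compute

$$x^k\in\arg\min_x\Big\{g(x)+\langle\nabla f(x^{k-1}),x\rangle+\frac{L_f}{2\gamma_k}\|x-x^{k-1}\|^2\Big\}.$$

The choice $\gamma_k\equiv1$ is the algorithm of [12], and $\gamma_k\equiv\infty$ is DCA. For finite $\gamma_k$ the minimizer is unique. Put $u^k=x^k/t$ and $\Delta^k=u^k-u^{k-1}$. By convexity, $x^k$ solves the subproblem if and only if

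$$u^k\ \text{ minimizes }\ \|u\|_1-\langle u^{k-1}-\gamma_k^{-1}\Delta^k,\,u\rangle\ \text{ over } X/t.\tag{2.1}$$

We call a run *standard* if $\gamma_k\equiv1$ and

$$t=\max\{2\|x^0\|,\ 8\|A^\dagger b\|_1\}>1.\tag{2.2}$$

Let $\operatorname{res}(x)=\operatorname{dist}(0,\nabla f(x)+\partial g(x))$, and call $x$ *$\epsilon$-stationary* if $\operatorname{res}(x)^2\leqslant\epsilon$. We define $\mathcal N(n,\epsilon)$ as the supremum, over standard runs with $n$ unknowns, of the index of the first $\epsilon$-stationary iterate. By [12, Lemmas 3.8 and 3.4], every standard run satisfies

$$\|u^k\|\leqslant\tfrac12\quad(k\geqslant0),\qquad \operatorname{res}(x^k)\leqslant2L_f\|x^k-x^{k-1}\|=4\|\Delta^k\|/t\quad(k\geqslant1).\tag{2.3}$$

In particular, lower bounds on the residual also apply to the quantity $\|L_f(x^k-x^{k-1})\|$ in the stopping test of [12], up to a factor of two.

### 2.2 Convergence analysis

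For a sign pattern $s\in\{-1,0,1\}^n$ occurring in $X/t$, let $X_s=\{u\in X/t:u_i=0\text{ whenever }s_i=0\}$. Let $c_s$ be the orthogonal projection of $s$ onto $X_s$. The next lemma shows that each return to a pattern at least doubles the distance from $c_s$.

**Lemma 2.1.** *In a standard run, $P(u^{k-1})-P(u^k)\geqslant3\|\Delta^k\|^2$ for $k\geqslant1$. If $i<k$ and $u^i,u^k$ have the same sign pattern $s$, then*

$$\max\{2\|u^i-c_s\|,\ \|\Delta^k\|\}\leqslant\|u^k-c_s\|\leqslant2\|\Delta^k\|.$$

*Proof.* Comparing $u^k$ with $u^{k-1}$ in (2.1) gives $\|u^{k-1}\|_1-\|u^k\|_1\geqslant2\|\Delta^k\|^2-\langle u^k,\Delta^k\rangle$. Since $\|u^k\|^2-\|u^{k-1}\|^2=2\langle u^k,\Delta^k\rangle-\|\Delta^k\|^2$, the first claim follows.

On $X_s$ near $u^k$, we have $\|u\|_1=\langle s,u\rangle$. By (2.1), $s-u^k+2\Delta^k$ is therefore normal to $X_s$, and so is $s-c_s$. Hence $u^k-c_s-2\Delta^k$ is orthogonal to $u^k-c_s$, which gives $\|u^k-c_s\|\leqslant2\|\Delta^k\|$.

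At feasible points with pattern $s$, $P(u)=\|s\|^2-\|s-c_s\|^2-\|u-c_s\|^2$. Consequently,

$$\|u^k-c_s\|^2-\|u^i-c_s\|^2=P(u^i)-P(u^k)\geqslant3\|\Delta^k\|^2\geqslant\tfrac34\|u^k-c_s\|^2.$$

Both lower bounds follow. □

**Theorem 2.2.** *Every standard run reaches an exact stationary point in finitely many iterations. Moreover, for $0<\epsilon\leqslant1$,*

$$\mathcal N(n,\epsilon)\leqslant1+\min\Big\{\frac{16}\epsilon,\ 3^n\Big(5+\frac12\log_2\frac1\epsilon\Big)\Big\}.$$

*Proof.* By (2.3), $\|\Delta^k\|\leqslant1$, so the distances in Lemma 2.1 are at most $2$. Some sign pattern occurs infinitely often. If no step vanished, the corresponding distance would be positive at the second occurrence and would at least double at each later one, which is impossible. Thus some $\Delta^k=0$, and then $\operatorname{res}(x^k)=0$.

Suppose that none of $x^1,\dots,x^k$ is $\epsilon$-stationary. Then $\|\Delta^i\|>\sqrt\epsilon/4$ for $1\leqslant i\leqslant k$. If a pattern occurs $l\geqslant2$ times among these points, Lemma 2.1 gives $2^{l-2}\sqrt\epsilon/4\leqslant2$. Hence $k\leqslant3^n(5+\frac12\log_2(1/\epsilon))$.

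Finally, $u^1$ minimizes $P(u)+2\|u-u^0\|^2$ on $X/t$, so

$$2\sum_{i=1}^k\|\Delta^i\|^2\leqslant2\|\Delta^1\|^2+P(u^1)-P(u^k)\leqslant2\|u^k-u^0\|^2\leqslant2.$$

This gives $k\leqslant16/\epsilon$. □

**Remark 2.3.** The order $1/\epsilon$ in Theorem 2.2 is that of [12]. Finite termination is classical for DCA on polyhedral DC programs [15]. Lemma 2.1 deals with the proximal term, which allows infinitely many possible iterates.

## 3 A slow concave quadratic program

The construction can be pictured as a train of gears. Each block of variables is a probability vector on a cycle, and it turns half as fast as the preceding block. A linear term pulls on the slowest block. The fastest block lives on a fine regular polygon and can advance only a few vertices per iteration.

Several ingredients have precedents. Chains of doubling relations underlie the Klee–Minty cube [11] and Nesterov's Chebyshev–Rosenbrock functions [10]. Our weights imitate Assouad's embedding of the metric $|\tau-\tau'|^{1/2}$ [3]. The cancellation in Lemma 3.2 was suggested by the sawtooth expansion of the square function used in [18].

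Throughout, $J\geqslant0$ is an integer and $\eta\in(0,1]$. The positive integers $W\leqslant R$ are large absolute constants, fixed in Lemma 3.3. We set

$$N=R2^{J+1},\qquad\kappa=(1+2\eta)(W+3).$$

### 3.1 The polytope and the path

Index the unit vectors $e_a$ of $\mathbb R^M$ by the integers modulo $M$. Let $h_M:\mathbb R\to\mathbb R^M$ satisfy $h_M(a)=e_a$ at integers and be affine between consecutive integers. It is $2$-Lipschitz in the $L_1$ norm and has Euclidean speed $\sqrt2$. Define linear maps $\Pi,S:\mathbb R^{12}\to\mathbb R^6$ and $H:\mathbb R^{6R}\to\mathbb R^6$ by

$$\Pi e_a=h_6(a),\qquad Se_a=h_6(a/2),\qquad He_a=h_6(a/R).$$

They preserve the sum of the coordinates. By linear interpolation,

$$\Pi h_{12}(\xi)=h_6(\xi),\qquad Sh_{12}(\xi)=h_6(\xi/2),\qquad Hh_{6R}(\xi)=h_6(\xi/R).\tag{3.1}$$

Let $\rho_a=\frac12(1+\cos\frac{\pi a}{3R},\,1+\sin\frac{\pi a}{3R})$. The variables are

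$$y=(\lambda,\rho,\mu^0,\dots,\mu^J,\nu)\in\mathbb R^{6R}\times\mathbb R^2\times(\mathbb R^{12})^{J+1}\times\mathbb R^6=\mathbb R^d,$$

where $d=12J+6R+20$. Let $\mathcal A$ be the affine space defined by

$$\sum_a\lambda_a=1,\quad\rho=\sum_a\lambda_a\rho_a,\quad\Pi\mu^0=H\lambda,\quad\Pi\mu^{j+1}=S\mu^j\ (0\leqslant j<J),\quad\nu=S\mu^J.\tag{3.2}$$

On $\mathcal A$, each $\mu^j$ and $\nu$ has coordinate sum one. Hence $K=\{y\in\mathcal A:y\geqslant0\}$ lies in $[0,1]^d$.

For real $\tau$, let $v(\tau)$ have blocks

$$\lambda(\tau)=h_{6R}(\tau),\qquad\mu^j(\tau)=h_{12}\Big(\frac\tau{R2^j}\Big),\qquad\nu(\tau)=h_6(\tau/N),$$

with $\rho$ given by (3.2). By (3.1), $v(\tau)\in K$. The path $v$ is affine between consecutive integers.

### 3.2 The objective function

Let $o\in\mathbb R^{12}$ be the indicator of the odd residues, and let $\mathbf 1$ denote an all-ones vector. Define

$$Q=3\,\mathbf 1\mathbf 1^{\mathrm T}-o\mathbf 1^{\mathrm T}-\mathbf 1o^{\mathrm T}-I+2\Pi^{\mathrm T}\Pi-4S^{\mathrm T}S.$$

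**Lemma 3.1.** *All entries of $Q$ lie in $[0,5]$. If the cyclic distance between $a$ and $a'$ is at most $1$, then $Q_{aa'}=0$. If it is at least $3$, then $Q_{aa'}\geqslant1$.*

*Proof.* A diagonal entry is $3-1+2-4=0$ for even $a$, and $3-2-1+2-2=0$ for odd $a$. At distance one, the entry is $3-1-2=0$. At distance two, it is $3$ for even indices and $3-2-1=0$ for odd indices. At larger distances, $Se_a$ and $Se_{a'}$ have disjoint supports. The entry is then $3-o_a-o_{a'}$, increased by $2$ if the distance is six. □

For integers $s$, put $\theta(s)=\sin^2\frac{\pi s}{6R}\big/\sin^2\frac\pi{6R}$. We shall use

$$\theta(s)\geqslant\frac{4s^2}{\pi^2}\ \ (|s|\leqslant3R),\qquad|\theta(s)-\theta(s-i)|\leqslant|i(2s-i)|,\qquad0\leqslant s^2-\theta(s)\leqslant\frac{s^4}{R^2},\tag{3.3}$$

where $i$ is an integer. These follow from $\sin\xi\geqslant2\xi/\pi$ on $[0,\pi/2]$, the identity $\sin^2\xi-\sin^2\xi'=\sin(\xi+\xi')\sin(\xi-\xi')$, and the inequalities $|\sin s\xi|\leqslant|s\sin\xi|$ and $\xi^2-\xi^4/3\leqslant\sin^2\xi\leqslant\xi^2$.

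Define a symmetric matrix $D$ of order $6R$ by

$$D_{aa'}=W\theta(a-a')+\tfrac12\|e_a-e_{a'}\|^2+R^2\|He_a-He_{a'}\|^2.$$

Then, for all integers $a,a'$,

$$D_{aa}=0,\qquad D_{a,a+1}=W+3,\qquad0\leqslant D_{aa'}-W\theta(a-a')\leqslant1+2(a-a')^2.\tag{3.4}$$

Let $z\in\mathbb R^6$ have entries $z_a=a$ for $-2\leqslant a\leqslant3$. The objective is

$$\Phi(y)=\langle\lambda,D\lambda\rangle+R^2\sum_{j=0}^J2^j\langle\mu^j,Q\mu^j\rangle-2\kappa N\langle z,\nu\rangle.$$

On the affine space $\mathcal A$, this function is separable and concave.

**Lemma 3.2.** *There are $\ell\in\mathbb R^d$ and $\Omega=\operatorname{diag}(\omega_i)$, with $\omega_i>0$, such that*

$$\Phi(y)=\mathrm{const}+2\langle\ell,y\rangle-\|\Omega y\|^2\qquad(y\in\mathcal A).$$

*Moreover, $|\ell_i|\leqslant C_1\omega_i^2$ and $\sum_i\omega_i\leqslant C_12^{J/2}$, where $C_1\geqslant1$ depends only on $W$ and $R$.*

*Proof.* If $\mu$ has coordinate sum one, then

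$$\langle\mu,Q\mu\rangle=3-2\langle o,\mu\rangle-\|\mu\|^2+2\|\Pi\mu\|^2-4\|S\mu\|^2.$$

By (3.2), the last two terms telescope:

$$\sum_{j=0}^J2^j\big(2\|\Pi\mu^j\|^2-4\|S\mu^j\|^2\big)=2\|H\lambda\|^2-2^{J+2}\|\nu\|^2.$$

Put $W'=W/\sin^2\frac\pi{6R}$, so that $W\theta(a-a')=W'\|\rho_a-\rho_{a'}\|^2$. Expanding the squared distances in $D$ gives

$$\langle\lambda,D\lambda\rangle=1+2\sum_a\lambda_a\big(W'\|\rho_a\|^2+R^2\|He_a\|^2\big)-\|\lambda\|^2-2W'\|\rho\|^2-2R^2\|H\lambda\|^2.$$

The terms containing $\|H\lambda\|^2$ cancel in $\Phi$. The remaining coefficients are as follows.

| Coordinate | $\omega_i^2$ | $\ell_i$ |
|---|---|---|
| $\lambda_a$ | $1$ | $W'\Vert\rho_a\Vert^2+R^2\Vert He_a\Vert^2$ |
| each entry of $\rho$ | $2W'$ | $0$ |
| $\mu^j_a$ | $R^22^j$ | $-R^22^jo_a$ |
| $\nu_a$ | $R^22^{J+2}$ | $-\kappa Nz_a$ |

The stated bounds follow from the table and $\kappa\leqslant3(W+3)$. □

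By Lemma 3.1, all terms containing $Q$ vanish on the path. Thus, for integers $0\leqslant k<N$ and $\xi\in[0,1]$,

$$\Phi\big((1-\xi)v(k)+\xi v(k+1)\big)=2(W+3)\xi(1-\xi)-2\kappa(k+\xi).$$

Both sides are polynomials in $\xi$, so the identity holds for all real $\xi$. Differentiating, and comparing the quadratic coefficient with Lemma 3.2, we obtain

$$\frac{d}{d\xi}\Phi\big((1-\xi)v(k)+\xi v(k+1)\big)=-4(W+3)(\xi+\eta),\tag{3.5}$$

$$\|\Omega(v(k+1)-v(k))\|^2=2(W+3).\tag{3.6}$$

### 3.3 Solving the linearized subproblem

For $p\in\mathcal A$, define $G_p(y)=\frac12\langle\nabla\Phi(p),y\rangle$. By Lemma 3.2,

$$G_p(y)=\mathrm{const}+\langle\ell-\Omega^2p,y\rangle\qquad(y\in\mathcal A).\tag{3.7}$$

We call $p$ *admissible with centre $\chi$* if, for some integer $0\leqslant k<N$ and real numbers $\zeta_i$,

$$p=\sum_{i=0}^4\zeta_iv(k+i),\qquad\sum_i\zeta_i=1,\qquad\sum_i|\zeta_i|\leqslant7,\qquad\chi=k+\sum_ii\zeta_i+\frac12+\eta.$$

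Note that $|\chi-k|\leqslant30$. The key lemma says that the linearization at such a point is minimized over $K$ only on the nearby part of the path.

**Lemma 3.3.** *The constants $W,R,C_1$ can be chosen independently of $J$ and $\eta$ so that the following holds. For every admissible $p$ with centre $\chi$, there are a vector $r\in\mathbb R^d$ and a nonempty closed interval $I_p\subset[\chi-\frac34,\chi+\frac34]$ with integer endpoints, possibly equal, such that*

(i) *$0\leqslant r_i\leqslant C_1\omega_i^2$ for all $i$;*

(ii) *$G_p(y)-\langle r,y\rangle$ is constant on $\mathcal A$;*

(iii) *$\{y\in K:\langle r,y\rangle=0\}=v(I_p)$.*

*In particular, $v(I_p)$ is the set of minimizers of $G_p$ on $K$.*

*Proof.* We construct multipliers for (3.2), and $r$ will be the vector of reduced costs. All constants implied by $\mathcal O(\cdot)$ below are absolute, and in particular independent of $W$ and $R$.

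For $0\leqslant j\leqslant J+1$, put

$$c_j=\lfloor k/(R2^j)\rfloor,\qquad V_j=\{c_j-2,\dots,c_j+3\}.$$

Each $V_j$ is a complete residue system modulo $6$, and $V_{J+1}=\{-2,\dots,3\}$. For $j\leqslant J$ and $a\in V_j$, we have $a/2\in[c_{j+1}-1,c_{j+1}+2]$, so $Se_a$ is supported in $V_{j+1}$. If $|s|\leqslant R$, then $\mu^j(k+s)$ is supported in $V_j$ modulo $12$.

*Step 1: the gradient on the blocks $\mu^j$.* Let $p^\lambda$ and $p^j$ be the blocks of $p$ corresponding to $\lambda$ and $\mu^j$, and set $q^j=R^22^jQp^j$. Then

$$G_p(y)=\langle Dp^\lambda,\lambda\rangle+\sum_{j=0}^J\langle q^j,\mu^j\rangle-\kappa N\langle z,\nu\rangle.$$

For $|s|\leqslant31$, we have $\|p^j-\mu^j(k+s)\|_1\leqslant7\cdot2\cdot35/(R2^j)$. With $\Gamma=2450$, it follows that

$$\|q^j-R^22^jQ\mu^j(k+s)\|_\infty\leqslant\Gamma R.$$

Lemma 3.1 now gives three facts:

(a) $-\Gamma R\leqslant q^j_a\leqslant5R^22^j+\Gamma R$ for all $a$;

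(b) $q^j_a\leqslant\Gamma R$ if $a$ lies in the support of some $\mu^j(k+s)$ with $|s|\leqslant31$;

(c) $q^j_a\geqslant R^22^j-\Gamma R$ if $a\notin V_j$ modulo $12$.

For (c), take $s=0$ and note that such an $a$ has cyclic distance at least three from both $c_j$ and $c_j+1$.

*Step 2: the multipliers.* Put $\phi^{J+1}=\kappa Nz$. For $j=J,\dots,0$, define $\phi^j\in\mathbb R^6$ by

$$\phi^j_a=\langle\phi^{j+1},Se_a\rangle-\min\{q^j_a,\Gamma R\}\qquad(a\in V_j).\tag{3.8}$$

We claim that

$$|\phi^j_{a+1}-\phi^j_a-\kappa R2^j|\leqslant4\Gamma R\qquad(c_j-2\leqslant a\leqslant c_j+2).\tag{3.9}$$

For $j=J+1$, the left side is zero. For $j\leqslant J$, the quantity $\langle\phi^{j+1},Se_{a+1}-Se_a\rangle$ is half of an increment of $\phi^{j+1}$ within $V_{j+1}$. By induction, it differs from $\kappa R2^j$ by at most $2\Gamma R$. By (a), the two minima in (3.8) differ by at most $2\Gamma R$. This proves (3.9). Consequently, any two entries of $\phi^j$ differ by $\mathcal O(WR2^j)$.

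Set

$$r^j=q^j+\Pi^{\mathrm T}\phi^j-S^{\mathrm T}\phi^{j+1},\qquad\hat r=Dp^\lambda-H^{\mathrm T}\phi^0.$$

By (3.2),

$$G_p(y)=\langle\hat r,\lambda\rangle+\sum_{j=0}^J\langle r^j,\mu^j\rangle\qquad(y\in\mathcal A).\tag{3.10}$$

For $a\in V_j$, (3.8) gives $r^j_a=\max\{q^j_a-\Gamma R,0\}\in[0,5R^22^j]$. By (b), $r^j$ vanishes on the support of $\mu^j(k+s)$ whenever $|s|\leqslant31$, provided that $R\geqslant31$.

The vector $r^j-q^j$ has entry $\mathcal O(R)$ at $c_j$, and its entries differ from one another by $\mathcal O(WR2^j)$. If $R/W$ is sufficiently large, (a) and (c) therefore give

$$0<r^j_a\leqslant6R^22^j\qquad(a\notin V_j\text{ modulo }12).\tag{3.11}$$

*Step 3: the block $\lambda$.* For integers $-3R<s\leqslant3R$, put

$$\psi(s)=\big(\hat r_{k+s}+\langle\phi^0,He_k\rangle\big)/W.$$

By (3.4),

$$\psi(s)=\sum_i\zeta_i\theta(s-i)-\frac1W\langle\phi^0,He_{k+s}-He_k\rangle+\mathcal O\Big(\frac{1+s^2}W\Big).\tag{3.12}$$

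The function $\xi\mapsto\langle\phi^0,h_6(\xi)\rangle$ has slope $\mathcal O(WR)$ everywhere. By (3.9), its slope is $\kappa R+\mathcal O(R)$ on $[c_0-2,c_0+3]$. Hence the inner product in (3.12) is $\mathcal O(W|s|)$ for all $s$, and it equals $\kappa s+\mathcal O(|s|)$ for $|s|\leqslant R$.

The first two inequalities of (3.3) now show that, for large $W$,

$$\psi(s)\geqslant s^2/3-\mathcal O(1+|s|),\qquad\psi(0)=\mathcal O(1).$$

Thus every minimizer of $\psi$ satisfies $|s|\leqslant s_0$, for an absolute constant $s_0\geqslant31$. Take $W\geqslant s_0$. For $|s|\leqslant s_0$, the last inequality of (3.3) gives

$$\psi(s)=\sum_i\zeta_i(s-i)^2-(1+2\eta)s+\mathcal O(1/W)=(k+s-\chi)^2+\mathrm{const}+\mathcal O(1/W).$$

Fix $W$ so large that this error is at most $1/8$ in absolute value. Then fix $R\geqslant W$ so that (3.11) holds. Comparison with an integer nearest to $\chi$ shows that every minimizer satisfies $(k+s-\chi)^2\leqslant\frac14+\frac14<(\frac34)^2$. The minimizing indices $k+s$ are therefore one integer or two consecutive integers. Let $I_p$ be their convex hull.

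*Step 4: the certificate.* Let $r$ have the block $\hat r-(\min_a\hat r_a)\mathbf 1$ at $\lambda$, the blocks $r^j$ at $\mu^j$, and zeros elsewhere. By (3.12), the entries of its first block are $\mathcal O(WR^2)$. This proves (i), after enlarging $C_1$, and (3.10) gives (ii).

If $\tau\in I_p$, then $|\tau-k|\leqslant31$, so $\langle r,v(\tau)\rangle=0$. Conversely, let $y\in K$ satisfy $\langle r,y\rangle=0$. By Step 3, $\lambda=h_{6R}(\tau)$ for some $\tau\in I_p$. By (3.11), each $\mu^j$ is supported in $V_j$, and $\Pi$ is injective on vectors supported there. Thus (3.2) successively forces $\mu^j=\mu^j(\tau)$ for $j=0,\dots,J$. Hence $y=v(\tau)$, which proves (iii). □

## 4 Lower bounds for (PQA)

### 4.1 Choosing the data $A$, $b$ and $t$

The model (PQA) has no sign constraints, weights or adjustable linear term. We produce all three by representing each $y_i$ with three unknowns. Put

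$$y^0=v(0),\qquad\delta=(64C_1^22^{J/2})^{-1},\qquad w_i=\delta\omega_i.$$

By Lemmas 3.2 and 3.3, for every certificate $r$,

$$\sum_iw_i\leqslant\frac1{64},\qquad\delta^2|\ell_i|\leqslant\frac{w_i}{64},\qquad0\leqslant\delta^2r_i\leqslant\frac{w_i}{64}.\tag{4.1}$$

Let $\alpha_i=w_i/3$, and choose $\alpha_i',\alpha_i''\in[w_i/3,w_i]$ such that

$$\alpha_i^2+\alpha_i'^2+\alpha_i''^2=w_i^2,\qquad\alpha_i+\alpha_i'-\alpha_i''=\delta^2\ell_i-w_i^2y_i^0.\tag{4.2}$$

Such a choice exists. By (4.1), the second equation prescribes a difference $\alpha_i''-\alpha_i'\in[0,2w_i/5]$. The first is then satisfied by the sum $\alpha_i'+\alpha_i''=(16w_i^2/9-(\alpha_i''-\alpha_i')^2)^{1/2}\in[5w_i/4,4w_i/3]$.

Define an affine map $u:\mathbb R^d\to\mathbb R^{3d+1}$ with the coordinates

$$\alpha_iy_i,\qquad\frac{w_i^2}{\alpha_i'}+\alpha_i'(y_i-y_i^0),\qquad\frac{w_i^2+\alpha_i^2y_i^0}{\alpha_i''}-\alpha_i''(y_i-y_i^0)\qquad(1\leqslant i\leqslant d),$$

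and one constant coordinate. The displayed coordinates are nonnegative on $[0,1]^d$. At $y^0$, their total is at most $7\sum_iw_i<1/8$. Choose the constant coordinate to be positive and such that $\|u(y^0)\|_1=1/8$. Writing $u(y)=u(y^0)+U(y-y^0)$, we obtain from the definition and (4.2) that

$$U^{\mathrm T}U=\delta^2\Omega^2,\qquad U^{\mathrm T}u(y^0)=0,\qquad U^{\mathrm T}\mathbf 1=\delta^2(\ell-\Omega^2y^0).\tag{4.3}$$

Choose $A$ with orthonormal rows, and $b$, so that $X=2u(\mathcal A)$. This system has $36J+n_0$ unknowns, where $n_0=18R+61$. Larger dimensions are obtained by appending unknowns constrained to be zero.

Write $x(\tau)=2u(v(\tau))$. By (4.3), $x(0)$ is normal to $X$, so $x(0)=A^\dagger b$ and $8\|A^\dagger b\|_1=2$. Both $A^\dagger b$ and every $L_1$ minimizer on $X$ have norm at most $1/4$. For each of these initial points, rule (2.2) therefore gives $t=2$, and $X/t=u(\mathcal A)$.

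**Lemma 4.1.** *Let $t=2$ and $c_*=(64C_1^2)^{-2}$.*

(i) *If $p$ is admissible, then the minimizers of $\|u(y)\|_1-\langle u(p),u(y)\rangle$ over $y\in\mathcal A$ are exactly the points of $v(I_p)$.*

(ii) *If $0\leqslant\tau<N$, then $\operatorname{res}(x(\tau))^2\geqslant c_*\eta^22^{-J}$.*

*Proof.* Superscripts $+$ and $-$ denote positive and negative parts. By (4.3), (3.7) and Lemma 3.3(ii), the function in (i) equals, up to a constant,

$$\delta^2\langle r,y\rangle+2\|u(y)^-\|_1.$$

By (4.1), this is at least $\sum_i(\delta^2r_iy_i^++\alpha_iy_i^-)\geqslant0$. Since $u(y)\geqslant0$ on $K$, the displayed expression vanishes exactly when $y\in K$ and $\langle r,y\rangle=0$. Lemma 3.3(iii) proves (i).

On $K$, (4.3) and Lemma 3.2 give $P(u(y))=\mathrm{const}+\delta^2\Phi(y)$. By (3.5), the right derivative of $F(x(\tau))$ is at most $-4\delta^2(W+3)\eta$. By (3.6), the speed of $x(\tau)$ is $2\delta\sqrt{2(W+3)}$. The directional derivative of $F$ at $x$ in a unit direction is at least $-\operatorname{res}(x)$. Hence $\operatorname{res}(x(\tau))\geqslant\delta\eta\sqrt{2(W+3)}\geqslant\delta\eta$, which proves (ii). □

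### 4.2 Arbitrary step sizes

We next show that no step size allows an iterate to leave the path or move far along it.

**Lemma 4.2.** *Let $\eta=1$, $t=2$ and $0\leqslant\sigma<N$. A step of Algorithm 1 from $x(\sigma)$, with any $\gamma\in(0,\infty]$, ends at $x(\tau)$ for some $\tau\in[\sigma,\sigma+3]$.*

*Proof.* Put $\beta=1/\gamma$. For $\tau\in\mathcal T=[\sigma,\sigma+3/(1+\beta)]$, let

$$p(\tau)=v(\sigma)-\beta\big(v(\tau)-v(\sigma)\big).$$

This is an affine combination of $v(\lfloor\sigma\rfloor),\dots,v(\lfloor\sigma\rfloor+4)$ whose coefficients have absolute sum at most $1+2\beta(\tau-\sigma)\leqslant7$. It is therefore admissible, with centre $\chi(\tau)=\sigma-\beta(\tau-\sigma)+\frac32$. If $\beta=0$, the claim follows directly from (2.1) and Lemma 4.1(i).

If $\beta>0$, the next iterate is unique, so it suffices to find $\tau\in\mathcal T$ with $\tau\in I_{p(\tau)}$. The sets

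$$\mathcal T_+=\{\tau\in\mathcal T:\max I_{p(\tau)}\geqslant\tau\},\qquad\mathcal T_-=\{\tau\in\mathcal T:\min I_{p(\tau)}\leqslant\tau\}$$

cover $\mathcal T$. They are also closed. Indeed, $v$ is injective on intervals of length two, so an integer $i$ belongs to $I_{p(\tau)}$ exactly when $|i-\chi(\tau)|\leqslant\frac34$ and $v(i)$ minimizes $G_{p(\tau)}$ on $K$. These are closed conditions on $\tau$, and only finitely many $i$ occur.

At the left endpoint of $\mathcal T$, we have $\chi(\tau)=\tau+\frac32$. At the right endpoint, $\chi(\tau)=\tau-\frac32$. Thus both sets are nonempty. Since $\mathcal T$ is connected, they intersect, and a common point has the required property. □

**Theorem 4.3.** *For all integers $J\geqslant0$ and $n\geqslant36J+n_0$, there is a system $Ax=b$ with $n$ unknowns and $AA^{\mathrm T}=I$ having the following property. Let $x^0$ be $A^\dagger b$ or any $L_1$ minimizer on $X$, and choose $t$ by (2.2). Then $t=2$, and for every sequence $\gamma_k\in(0,\infty]$, the iterates of Algorithm 1 satisfy*

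$$\operatorname{res}(x^k)^2\geqslant c_*2^{-J}\qquad(0\leqslant k\leqslant2^J).$$

*In particular, for every sufficiently small $\epsilon$, an instance with $\mathcal O(\log(1/\epsilon))$ unknowns requires $\Omega(1/\epsilon)$ iterations to reach an $\epsilon$-stationary point.*

*Proof.* Use the instance of Subsection 4.1 with $\eta=1$. By (4.3), $\langle u(y^0),u(y)\rangle$ is constant. Lemma 4.1(i), applied to $p=y^0$ with centre $\frac32$, shows that every $L_1$ minimizer lies in $x([1,2])$. Thus $x^0=x(\tau_0)$ with $0\leqslant\tau_0\leqslant2$.

By Lemma 4.2 and induction, $x^k=x(\tau_k)$ with $0\leqslant\tau_k\leqslant2+3k<N$ for $k\leqslant2^J$. Lemma 4.1(ii) gives the residual bound. For the last claim, take the largest $J$ with $2^J<c_*/\epsilon$. □

**Remark 4.4.** The instance does not depend on the step sizes, so Theorem 4.3 covers adaptive rules for $\gamma_k$. The same proof applies to projected gradient descent for $\delta^2\Phi$ on $K$, in the coordinates $w_iy_i$ and started at $v(0)$, with Lemma 3.3 in place of Lemma 4.1(i). This is a standard-form quadratic program with Hessian $-2I$, feasible diameter less than one, and $12J+\mathcal O(1)$ variables.

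### 4.3 The worst case in a given dimension

Taking $\eta$ small makes the standard algorithm spend many iterations on each edge of the path.

**Lemma 4.5.** *Let $T\geqslant1$ be an integer and $\eta=1/(2^T-1)$. The standard run from $A^\dagger b$ satisfies*

$$x^{kT+i}=x\big(k+(2^i-1)\eta\big)\qquad(0\leqslant k<N,\ \ 0\leqslant i\leqslant T).$$

*Proof.* Let $i<T$, $\tau=k+(2^i-1)\eta$ and $\tau'=k+(2^{i+1}-1)\eta$. Both lie in $[k,k+1]$, and

$$p=2v(\tau)-v(\tau')=(1+\eta)v(k)-\eta v(k+1)$$

is admissible with centre $k+\frac12$. By Lemma 3.3, at least one of $v(k)$ and $v(k+1)$ minimizes $G_p$ on $K$. By (3.5) at $\xi=-\eta$, $G_p$ is constant on the segment between them. Hence $v(\tau')\in v(I_p)$. By Lemma 4.1(i) and (2.1), the iterate following $x(\tau)$ is $x(\tau')$. The claim follows by induction from $x^0=x(0)$. □

**Theorem 4.6.** *There are positive absolute constants $c,C,n_0,\epsilon_0$ such that (1.1) holds for all $n\geqslant n_0$ and $0<\epsilon\leqslant\epsilon_0$. The lower bound is attained by runs starting from $A^\dagger b$.*

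*Proof.* The upper bound follows from Theorem 2.2. In Lemma 4.5, we have $\eta>2^{-T}$. Together with Lemma 4.1(ii), this gives

$$\mathcal N(n,\epsilon)\geqslant TN\geqslant T2^J\qquad\text{whenever }\ 36J+n_0\leqslant n\ \text{ and }\ 2^{J+2T}\leqslant c_*/\epsilon.\tag{4.4}$$

Put $J_n=\lfloor(n-n_0)/36\rfloor$ and $E=\lfloor\log_2(c_*/\epsilon)\rfloor$. Choose $\epsilon_0$ so that $E\geqslant\max\{8,\frac12\log_2(1/\epsilon)\}$ for $\epsilon\leqslant\epsilon_0$.

If $J_n\leqslant E/2$, apply (4.4) with $J=J_n$ and $T=\lfloor E/4\rfloor$. The result is at least a constant multiple of $2^{n/36}\log(1/\epsilon)$.

If $J_n>E/2$, take $T=1$ and $J=\min\{J_n,E-2\}$. Then $\mathcal N(n,\epsilon)\geqslant\min\{2^{J_n},c_*/(8\epsilon)\}$. In this case $n\geqslant E$, so $2^{J_n}\geqslant c'n2^{n/40}\geqslant c'E2^{n/40}$ for an absolute constant $c'>0$. Both cases give the lower bound in (1.1). □

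## 5 Conclusions

The $\mathcal O(1/\epsilon)$ bound of [12] has the optimal dimension-free order for the proximal gradient algorithm on (PQA). Logarithmically many unknowns suffice to show this, and neither a different step-size rule nor an $L_1$ warm start improves the order. For the standard algorithm in fixed dimension, the bound improves to $\mathcal O(\log(1/\epsilon))$, with a constant that must grow exponentially in $n$.

The exact base of this exponential is not determined by (1.1). Our lower bounds concern specially constructed matrices, and they do not cover random initialization or methods with momentum.
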